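# On the Heaviest Matching in a $b$-Matching after Random Vertex Deletion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be an edge-weighted graph of maximum degree at most $b$ whose vertices survive independently with probability $p\le\frac12$. We ask what fraction of the expected surviving weight a matching can keep. We prove that the complete bipartite graph $K_{b,b}$ is exactly the worst case when $b\le3$, when $b\ge30$, and when $p\le\frac17$. For every $b$, it is also the worst case among triangle-free graphs and among 3-colourable graphs. The main tool is an inequality valid for all graphs with nonnegative weights: the edges that do not cross a uniformly random cut contain, in expectation, at least as heavy a matching as the edges that do.

## 1 Introduction

A *$b$-matching* is a set of edges that meets every vertex at most $b$ times. We regard it as a graph $G$ with nonnegative edge weights. Suppose that each vertex survives independently with probability $p$, and that an edge survives when both its endpoints do. How much of the surviving weight can be put into one matching?

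The question is suggested by the algorithm of Chen, Tanahashi and Wang [2] for maximum triangle packing. They thin a 2-matching by a random process in which each vertex survives with probability at most $\frac12$, and then extract a matching. Odd cycles are the obstacle, and they observe that the thinning often destroys them. This lets them keep a fraction $\frac9{20}$. Better ratios for triangle packing now follow from weighted 3-set packing [13], and we do not improve those. Our subject is the extraction step, whose optimal constant we have not found in the literature.

Matchings under random vertex deletion have been studied from the viewpoint of designing good sparse graphs [7], whereas we look for the worst graph. The closest technique is that of Bruggmann and Zenklusen [1] for random edge sets, which gives each edge the reciprocal of the larger degree of its endpoints. It settles our question at once for bipartite graphs. In other graphs these values violate Edmonds' odd-set constraints [6], and lowering them to restore the constraints loses tightness (Section 3).

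We show that, over a wide range, odd sets cost nothing at all. Let $X,Y$ be independent $\mathrm{Bin}(b,p)$ variables. The fraction kept in $K_{b,b}$ with unit weights is
$$c(b,p)=\frac{\mathcal E[\min(X,Y)]}{b^2p^2},\qquad\text{and in particular}\qquad c(b,\tfrac12)=\frac2b\left(1-\binom{2b}{b}4^{-b}\right).$$
Our main result (Theorem 3) is that for $p\le\frac12$, every $b$-matching $G$ keeps at least this fraction, provided that one of the following holds:

- $b\le3$ or $b\ge30$;
- $p\le\frac17$;
- $G$ is triangle-free or 3-colourable.

For example, the optimal constant for $b=2$ and $p=\frac12$ is $\frac58$. We leave open the remaining graphs with $4\le b\le29$ and $\frac17<p\le\frac12$. Some upper bound on $p$ is necessary, since for $p>\frac23$ the triangle is worse than $K_{2,2}$. In [2], survival is independent only between certain blocks of vertices. For 2-matchings under that weaker assumption, we show that the optimal constant is $\frac12$ (Theorem 4).

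The proof compares a random induced subgraph with a random bipartite subgraph, using minors of the Tutte matrix (Theorem 1). It is known that $K_{b,b}$ is extremal among regular graphs for counting independent sets [8, 14] and matchings [4], and Zhao's proof [14] also passes to a bipartite graph. Our reduction has the same purpose as his, but works differently.

## 2 Basic Definitions

Graphs are finite and simple, and weights are nonnegative. For a graph $H$, let $w(H)$ be its total weight and $\nu(H)$ the maximum weight of a matching in it. Our inequalities are homogeneous and continuous in the weights, so we may assume that the weights are integers.

Let $G=(V,E)$. We write $N(v)$ for the neighbourhood of $v$ and $G[S]$ for the subgraph induced by $S$. For disjoint sets $L$ and $R$, the graph $G[L,R]$ consists of the edges between them. Expectation is denoted by $\mathcal E$. Unless stated otherwise, $0<p\le\frac12$, $q=1-p$, and $S$ contains each vertex independently with probability $p$.

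We say that $G$ *keeps the fraction* $c$ if
$$\mathcal E[\nu(G[S])]\ge c\cdot\mathcal E[w(G[S])]$$
for every choice of weights. By the minimax theorem, this holds exactly when some random matching $M$ of $G[S]$ satisfies $\Pr[e\in M\mid e\text{ survives}]\ge c$ for all edges $e$.

For sets $L,R\subseteq V$, possibly overlapping, let $D(L,R)$ be the digraph with an arc $(u,v)$ of weight $w(uv)$ whenever $u\in L$, $v\in R$ and $uv\in E$. An *even factor* is a set of arcs forming vertex-disjoint directed paths and directed cycles of even length, with length 2 allowed. Let $r(L,R)$ be the maximum weight of an even factor in $D(L,R)$. An even factor splits into two matchings, and doubling a matching gives an even factor. Hence
$$r(S,S)=2\nu(G[S]),\qquad\text{while}\qquad r(L,R)=\nu(G[L,R])\ \text{ if }L\cap R=\emptyset.\tag{1}$$

## 3 Sketch of the Earlier Approaches

In [2], the vertices are partitioned into blocks, namely the cycles of a cycle cover. Every edge of the 2-matching joins two different blocks. The blocks are thinned independently, and each vertex survives with probability at most $\frac12$. A random edge is removed from each surviving odd cycle, and the rest is divided into two matchings. Isolated edges are put into both, and one of the two matchings is chosen at random.

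**Lemma 1.** [2] *Conditioned on surviving, each edge is chosen with probability at least $\frac9{20}$.*

The idea of [1] is instead to give a surviving edge $uv$ the value $1/\max(d(u),d(v))$, where $d$ is the degree in $G[S]$. The values at each vertex sum to at most 1. So if $G$ is bipartite, they form a convex combination of matchings.

**Lemma 2.** *If $X',Y'$ are independent $\mathrm{Bin}(b-1,p)$ variables, then*
$$c(b,p)=\mathcal E\left[\frac1{1+\max(X',Y')}\right].$$

*Proof.* In $K_{X,Y}$ the values sum to $\min(X,Y)$. On the other hand, each of the $b^2$ edges of $K_{b,b}$ survives with probability $p^2$, and its endpoints then have degrees $1+X'$ and $1+Y'$. □

For general graphs, Edmonds' theorem [6] allows the smaller values $1/(1+\max(d(u),d(v)))$. These fall short of $c(b,p)$ on $K_{b,b}$ for every $b$ and $p$. With $b=2$ and $p=\frac12$, they give $\frac38$ rather than $\frac58$. Yet the original values cannot always be realized, as a surviving 5-cycle shows. A tight bound must therefore offset the loss in one outcome of $S$ by gains in other outcomes.

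## 4 Comparison with a Random Cut

Fix an order on $V$. Let $T$ be the skew-symmetric matrix with $T_{uv}=-T_{vu}=\zeta_{uv}\,y^{w(uv)}$ for each edge $uv$ with $u<v$, and with zeros elsewhere. Here $y$ and the $\zeta_{uv}$ are indeterminates over $\mathbb Q$. Degrees of polynomials refer to $y$, and the empty minor equals 1.

The next lemma is a weighted form of an observation of Cunningham and Geelen [3].

**Lemma 3.** *The value $r(L,R)$ is the maximum degree of a minor of $T$ with rows in $L$ and columns in $R$.*

*Proof.* The nonzero terms of $\det T[A,B]$ correspond to bijections from $A$ to $B$ along edges. Each bijection is a disjoint union of directed cycles and of directed paths from $A\setminus B$ to $B\setminus A$. Every even factor of $D(L,R)$ arises in this way for some $A\subseteq L$ and $B\subseteq R$.

Reversing a cycle of length $k$ preserves the sign of the bijection and multiplies the product of entries by $(-1)^k$. So the terms containing an odd cycle cancel in pairs, by reversing the odd cycle with the smallest vertex. Two remaining terms with the same monomial differ only by reversals of even cycles. They have the same sign and do not cancel. □

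We next show that a row and a column are complements. For bipartite matchings this is due to Shapley [11]. The proof is the standard exchange argument for degrees of minors [5, 10].

**Lemma 4.** *If $z\notin L\cup R$, then*
$$r(L+z,R+z)+r(L,R)\ge r(L,R+z)+r(L+z,R).$$

*Proof.* Consider the matrix $[\,I\mid T[L+z,R+z]\,]$. Let $e$ be the column of $I$ indexed by $z$, and $f$ the column of $T$ indexed by $z$. For a set $P$ of $|L|+1$ columns, let $\delta(P)$ be the degree of its determinant, or $-\infty$ if the determinant vanishes.

Up to sign, these determinants are the minors of $T[L+z,R+z]$. Such a minor avoids row $z$ exactly when $e\in P$, and avoids column $z$ exactly when $f\notin P$. By Lemma 3, we can choose $P\ni e$ with $\delta(P)=r(L,R+z)$, and $Q\not\ni f$ with $\delta(Q)=r(L+z,R)$.

If $e\in Q$, then $\delta(Q)\le r(L,R)$ and we are done. Otherwise, the Grassmann–Plücker identity
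$$\det P\cdot\det Q=\sum_{g\in Q\setminus P}\pm\det(P-e+g)\det(Q+e-g)$$
gives a column $g$ with $\delta(P)+\delta(Q)\le\delta(P-e+g)+\delta(Q+e-g)$. The first term on the right is at most $r(L+z,R+z)$. The second is at most $r(L,R)$, since $Q+e-g$ contains $e$ but not $f$. □

We now describe a random experiment, which is used only in the analysis.

1. Declare each vertex *active* independently with probability $2p$.
2. Label each active vertex *tied* or *split*. (*Comment:* The labelling rule may use the active set and further random choices. We specify it later.)
3. Toss an independent fair coin for each active vertex. According to its coin, a tied vertex joins both $L$ and $R$ or neither, and a split vertex joins only $L$ or only $R$.
4. Give each arc $(u,v)$ of $D(L,R)$ the value $x(u,v)=1/\max(d^+(u),d^-(v))$, where $d^+$ and $d^-$ denote outdegree and indegree in $D(L,R)$. Absent arcs have value 0.

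**Lemma 5.** *For every labelling rule, $\mathcal E[r(L,R)]\le2\,\mathcal E[\nu(G[S])]$.*

*Proof.* Fix the outcome of Steps 1 and 2, and relabel one split vertex as tied. By Lemma 4, applied for each outcome of the other coins, the expectation of $r(L,R)$ does not decrease. Repeat until all active vertices are tied. Then $L=R$, and after averaging over Step 1 this set is distributed as $S$. Now apply (1). □

The same proof works when each vertex $v$ has its own probability $p_v\le\frac12$. Labelling every active vertex split gives the following.

**Theorem 1.** *Let $G$ be any graph with nonnegative weights, and let $p_v\le\frac12$ for all $v$. Let $S$ contain each $v$ independently with probability $p_v$. Let $L,R$ be disjoint random sets, obtained by placing each $v$ independently in $L$ with probability $p_v$, in $R$ with probability $p_v$, and otherwise in neither. Then*
$$2\,\mathcal E[\nu(G[S])]\ge\mathcal E[\nu(G[L,R])].$$

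When all $p_v=\frac12$, this is the statement about cuts in the abstract. Equality holds for bipartite $G$, because $G[L,R]$ is then the disjoint union of two graphs, each distributed as $G[S]$.

Write $w\cdot x=\sum_{(u,v)}w(uv)\,x(u,v)$. Let $x(U)$ be the total value of the arcs with both ends in $U$.

**Lemma 6.** *We have $r(L,R)\ge w\cdot x$ in each of the following cases:*

1. *$G[L\cap R]$ is bipartite.*
2. *$x(U)\le|U|-1$ for every $U\subseteq L\cap R$ of odd size.*

*Proof.* The values leaving any vertex sum to at most 1, and so do the values entering it. By the integrality of the bipartite matching polytope, $x$ is a convex combination of arc sets with all indegrees and outdegrees at most 1. Every directed cycle lies in $L\cap R$. So in the first case these arc sets are even factors.

For the second case we use a theorem of Király and Makai [9] (see also [12]). It applies to weighted digraphs in which the reverse of every odd directed cycle is present and has the same weight, as is true in $D(L,R)$. It states that the maximum weight of an even factor equals the maximum of $w\cdot x$ over all $x\ge0$ that satisfy the above degree constraints and $x(U)\le|U|-1$ for all odd sets $U$. If $U\not\subseteq L\cap R$, then $U$ contains at most $|U|-1$ tails or at most $|U|-1$ heads, so its constraint follows from the degree constraints. □

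In triangle-free graphs, the infeasible values of Section 3 can now be attained on average.

**Theorem 2.** *Let $G$ be triangle-free, and let $S$ contain each $v$ independently with probability $p_v\le\frac12$. With $d$ denoting the degree in $G[S]$,*
$$\mathcal E[\nu(G[S])]\ge\mathcal E\Bigg[\sum_{uv\in E(G[S])}\frac{w(uv)}{\max(d(u),d(v))}\Bigg].$$

*Proof.* Label every active vertex split. For an edge $uv$, the sets $N(u)$ and $N(v)$ are disjoint. So $(N(u)\cap R,\,N(v)\cap L)$ has the same distribution as $(N(u)\cap S,\,N(v)\cap S)$. Each edge gives two possible arcs, and hence $\mathcal E[w\cdot x]$ is twice the right-hand side. Apply Lemmas 5 and 6. □

## 5 Graphs with Triangles

A split common neighbour of $u$ and $v$ makes $d^+(u)$ and $d^-(v)$ negatively correlated, which lowers the expectation of $x(u,v)$. A tied common neighbour has the opposite effect. We therefore need enough tied vertices to recover the loss, and enough split vertices to keep the odd-set constraints. For a parameter $\theta$, let *Rule $\theta$* be the following implementation of Step 2.

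- (a) Tentatively label each active vertex tied with probability $\theta$ and split otherwise, independently.
- (b) Simultaneously relabel as split every tied vertex that has fewer than two tentatively split neighbours. (*Comment:* Every vertex that remains tied has at least two split neighbours.)

**Lemma 7.** *Under Rule $\theta$, we always have $r(L,R)\ge w\cdot x$.*

*Proof.* We verify the second condition of Lemma 6. Let $U\subseteq L\cap R$ have odd size $k\ge3$, and let $D_u$ be the degree of $u$ in $G[U]$. Each $u\in U$ has two split neighbours, and they lie outside $U$. So there is a sign $s_u\in\{-1,0,1\}$ with
$$d^+(u)\ge D_u+1+s_u,\qquad d^-(u)\ge D_u+1-s_u.$$
Give each edge $uv$ of $G[U]$ the budget
$$\beta_{uv}=\Big(1-\frac1k\Big)\Big(\frac1{D_u}+\frac1{D_v}\Big)\ \ge\ \frac1{D_u+1}+\frac1{D_v+1}.$$
The budgets sum to at most $k-1$. We compare $\beta_{uv}$ with $m_{uv}=x(u,v)+x(v,u)$. Call $u$ *full* if $D_u=k-1$, and put $\eta=\frac1{k(k+1)}$.

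*Case 1: $s_us_v\ge0$.* If both signs are nonnegative, bound each arc using its tail. Otherwise use its head. This gives
$$m_{uv}\le\frac1{D_u+1+|s_u|}+\frac1{D_v+1+|s_v|}\le\beta_{uv}.$$
Moreover, each full endpoint with nonzero sign saves $\frac1k-\frac1{k+1}=\eta$ from the budget.

*Case 2: $s_us_v=-1$.* With $D=\max(D_u,D_v)$, we have $m_{uv}\le\frac1{D+2}+\frac1D$. There are three possibilities.

- If $D_u\ne D_v$, this is at most $\frac1{D_u+1}+\frac1{D_v+1}\le\beta_{uv}$.
- If $D_u=D_v\le k-2$, it equals $\frac2D\big(1-\frac1{D+2}\big)\le\beta_{uv}$.
- If both endpoints are full, it exceeds $\beta_{uv}$ by $\frac{2\eta}{k-1}$.

Let $k_+$ and $k_-$ count the full vertices of sign $1$ and $-1$. If either is zero, no budget is exceeded. So by symmetry assume $k_+\ge k_-\ge1$. Since $k$ is odd, $k_-\le\frac{k-1}2$, and the total excess is at most $k_+\eta$.

If $k_+\ge2$, each full vertex of sign 1 saves $\eta$ on its edge to another such vertex. If $k_+=k_-=1$, any third vertex of $U$ is adjacent to both of these vertices. One of those two edges falls under Case 1 and saves $\eta$. In both situations the savings cover the excess. □

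For the rest of this section, let $G$ have maximum degree at most $b$. Attach pendant edges of weight 0 until every original vertex has degree exactly $b$. This does not change $\nu(G[S])$, and it preserves both triangle-freeness and 3-colourability.

Fix an original edge $uv$, and let $Z=N(u)\cap N(v)$ and $t=|Z|$. Put
$$A=1+|(N(u)-v)\cap R|,\qquad B=1+|(N(v)-u)\cap L|.$$
Given the outcome of Steps 1 and 2, let $F$ be the expectation of $1/\max(A,B)$ over the coins. The coins of $u$ and $v$ do not affect $A$ or $B$. Therefore
$$\mathcal E[x(u,v)]=p^2\,\overline F,\qquad\text{where }\ \overline F=\mathcal E[F\mid u,v\text{ active}].\tag{2}$$
Our goal is to show that $\overline F\ge c(b,p)$.

**Lemma 8.** *Relabelling a tied vertex $z$ as split leaves $F$ unchanged if $z\notin Z$. If $z\in Z$, it decreases $F$ by an amount between $0$ and $\frac14$.*

*Proof.* A vertex outside $Z$ contributes to at most one of $A$ and $B$, and does so by a fair coin under either label. For $z\in Z$, fix the other coins, and let $i,j\ge1$ be the values of $A,B$ without $z$. The decrease is
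$$\frac12\left(\frac1{\max(i,j)}+\frac1{\max(i+1,j+1)}-\frac1{\max(i+1,j)}-\frac1{\max(i,j+1)}\right).$$
This equals $\frac1{2i(i+1)}$ if $i=j$, and $0$ otherwise. □

**Lemma 9.** *There is a polynomial $\psi(\rho)=\sum_ia_i\rho^i$ with nonnegative coefficients such that the following hold:*

1. *If the active vertices of $Z$ are tied independently with probability $\theta$, then $\overline F=\psi\big(\frac{\theta-p}q\big)$.*
2. *$a_0=c(b,p)$.*
3. *If $b\ge2$, then $a_1=tpq\,\Gamma$, where $\Gamma=\sum_j\frac{\Pr[J=j]^2}{(j+1)(j+2)}$ and $J\sim\mathrm{Bin}(b-2,p)$.*

*Proof.* Let $\xi,\xi'\in\{0,1\}^{b-1}$ indicate which vertices of $N(u)-v$ lie in $R$ and which vertices of $N(v)-u$ lie in $L$. List $Z$ first, in the same order, in both vectors. The pairs $(\xi_i,\xi_i')$ are independent, and each entry has mean $p$. The correlation within a pair is $\rho=\frac{p\theta-p^2}{pq}=\frac{\theta-p}q$ for $i\le t$, and is $0$ for $i>t$.

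Let $h_k(\xi)$ be the indicator of $1+\sum_i\xi_i\le k$. Then
$$\frac1{\max(A,B)}=\sum_{k\ge1}\frac{h_k(\xi)\,h_k(\xi')}{k(k+1)}.$$
Expand $h_k=\sum_I\hat h_k(I)\chi_I$ in the orthonormal basis $\chi_I(\xi)=\prod_{i\in I}\frac{\xi_i-p}{\sqrt{pq}}$. The expectation of $\chi_I(\xi)\chi_{I'}(\xi')$ is $\rho^{|I|}$ if $I=I'\subseteq\{1,\dots,t\}$, and is $0$ otherwise. So Statement 1 holds with
$$\psi(\rho)=\sum_{k\ge1}\frac1{k(k+1)}\sum_{I\subseteq\{1,\dots,t\}}\hat h_k(I)^2\rho^{|I|}.$$
At $\rho=0$ the variables $A$ and $B$ are independent, so Statement 2 follows from Lemma 2. Statement 3 follows from $\hat h_k(\{i\})=-\sqrt{pq}\,\Pr[J=k-1]$. □

The next three lemmas give the required bound on $\overline F$ in three situations.

**Lemma 10.** *If $G$ is 3-colourable, there is a labelling rule under which $G[L\cap R]$ is always bipartite and $\overline F\ge c(b,p)$ for every original edge.*

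*Proof.* Fix a proper 3-colouring and choose one colour uniformly at random. Label the active vertices of that colour split and the others tied. Then $L\cap R$ uses only two colours. All vertices of $Z$ have the same colour, so
$$\overline F=\tfrac23\,\psi(1)+\tfrac13\,\psi(-p/q).$$
Since $p/q\le1$ and all $a_i\ge0$, this is at least $a_0$. □

**Lemma 11.** *If $p\le\frac17$, then Rule $\frac13$ gives $\overline F\ge c(b,p)$.*

*Proof.* Given that $u$ and $v$ are active, both are tentatively split with probability $\frac49$, independently of the other vertices. In that event no vertex of $Z$ is relabelled. Otherwise, by Lemma 8, $F$ is at least its value when all active vertices of $Z$ are split. Hence
$$\overline F\ge\frac49\,\psi\Big(\frac{1/3-p}q\Big)+\frac59\,\psi\Big(-\frac pq\Big).$$
We have $\frac13-p\ge\frac54p$, so $4(\frac13-p)^i\ge5p^i$ for all $i\ge1$. Thus the right-hand side is at least $a_0$. □

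**Lemma 12.** *If $b\ge30$ and $\frac17\le p\le\frac12$, then Rule $\theta$ with $\theta=\frac{1+7p}8$ gives $\overline F\ge c(b,p)$.*

*Proof.* Put $n=b-2$. A vertex is active and tentatively split with probability $\alpha=2p(1-\theta)=\frac74pq$. Each $z\in Z$ is adjacent to $u$, $v$ and exactly $n$ other vertices. Given that $u$ and $v$ are active, $z$ has fewer than two tentatively split neighbours with probability
$$\varepsilon=\theta(1-\alpha)^n\Big(2-\theta+\frac{n\alpha\theta}{1-\alpha}\Big).$$
So $z$ is relabelled with conditional probability $2p\theta\varepsilon$. Since $\frac{\theta-p}q=\frac18$, Lemmas 8 and 9 give
$$\overline F\ge\psi(\tfrac18)-\tfrac12tp\theta\varepsilon\ge c(b,p)+\frac{tp}8\,(q\Gamma-4\theta\varepsilon).\tag{3}$$

We next bound $\Gamma$. Let $J'$ be an independent copy of $J$, and let $\pi=\Pr[J=J']$. By the Cauchy–Schwarz inequality, no value of $J-J'$ has probability above $\pi$. Adding an independent uniform variable on $[-\frac12,\frac12]$ to $J-J'$ gives a density bounded by $\pi$, with variance $2npq+\frac1{12}$. Any density bounded by $\pi$ has variance at least $\frac1{12\pi^2}$. Hence $\pi\ge(1+24npq)^{-1/2}$.

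Let $\mu$ and $\sigma^2$ be the mean and variance of $J$ given $J=J'$. Squaring the identity $jq\Pr[J=j]=(n-j+1)p\Pr[J=j-1]$ and summing over $j$ yields
$$q^2(\mu^2+\sigma^2)=p^2\big((n-\mu)^2+\sigma^2\big).$$
As $q\ge p$, we get $q\mu\le p(n-\mu)$, that is, $\mu\le np$. Jensen's inequality now gives
$$\Gamma\ge\frac1{(np+1)(np+2)\sqrt{1+24npq}}.$$
By (3), it suffices to show that $\theta\varepsilon K\le1$, where
$$K=\frac4q(np+1)(np+2)\sqrt{1+24npq}.$$

The quantities $\alpha$, $\theta$ and $K$ increase with $p$. Viewed as a function of $\theta$ and $\alpha$, the probability $\varepsilon$ increases with $\theta$ and decreases with $\alpha$. On an interval of values of $p$, we therefore get an upper bound by evaluating $\alpha$ at the left end and $\theta,K$ at the right end. For $n=28$ the results are as follows.

| interval | $\alpha\ge$ | $\theta\le$ | $\theta\varepsilon\le$ | $K\le$ |
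|---|---|---|---|---|
| $[1/7,\ 0.18]$ | $3/14$ | $0.2825$ | $3.7\cdot10^{-4}$ | $2100$ |
| $[0.18,\ 0.26]$ | $0.2583$ | $0.3525$ | $1.5\cdot10^{-4}$ | $4800$ |
| $[0.26,\ 0.5]$ | $0.3367$ | $0.5625$ | $3.1\cdot10^{-5}$ | $24960$ |

In every row, $\theta\varepsilon K<0.8$. For $n\ge28$, increasing $n$ by one multiplies the upper bound by at most $\frac{11}{14}\big(\frac{29}{28}\big)^4<1$. So the inequality holds for all $n\ge28$. □

## 6 Analysis of the Fraction Kept

Suppose that a labelling rule always satisfies $r(L,R)\ge w\cdot x$, and gives $\overline F\ge c(b,p)$ for both orientations of every original edge. By Lemma 5 and (2),
$$2\,\mathcal E[\nu(G[S])]\ge\mathcal E[r(L,R)]\ge\mathcal E[w\cdot x]\ge2p^2c(b,p)\,w(G).$$
Thus $G$ keeps the fraction $c(b,p)$.

If $G$ is triangle-free, labelling all active vertices split is such a rule, because $t=0$ and $\overline F=a_0$. Lemmas 6 and 10 give such a rule for 3-colourable graphs. Lemmas 7, 11 and 12 give one when $p\le\frac17$ or $b\ge30$.

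Finally, let $b\le3$. We may treat the components separately. By Brooks' theorem, each is 3-colourable unless $b=3$ and it is $K_4$. In $K_4$, choose a largest matching of the surviving clique uniformly at random. Conditioned on surviving, an edge is chosen with probability $q^2+\frac23pq+\frac13p^2$. This exceeds $c(3,p)=\frac13+\frac12q^4+\frac16(1-p^2)^2$ by $\frac23pq^3$.

Together, these cases give our main result.

**Theorem 3.** *Let $G$ have nonnegative edge weights and maximum degree at most $b$, and let $S$ contain each vertex independently with probability $p\le\frac12$. Suppose that $b\le3$, or $b\ge30$, or $p\le\frac17$, or $G$ is triangle-free, or $G$ is 3-colourable. Then*
$$\mathcal E[\nu(G[S])]\ge\frac{\mathcal E[\min(X,Y)]}{b^2}\,w(G),$$
*where $X,Y$ are independent $\mathrm{Bin}(b,p)$ variables. Equality holds for $K_{b,b}$ with unit weights.*

The inequality does not extend to all $p$. The triangle with unit weights keeps exactly $1-\frac23p$, which is less than $c(2,p)=1-p+\frac12p^2$ when $p>\frac23$.

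We close by returning to the dependent setting of Lemma 1.

**Theorem 4.** *Let $G$ have maximum degree at most 2, and let its vertices be partitioned into blocks so that no edge lies inside a block. Suppose that the intersections of $S$ with the blocks are mutually independent, and that each vertex lies in $S$ with probability at most $\frac12$. Then $G$ keeps the fraction $\frac12$, and no larger constant follows from these assumptions.*

*Proof.* We may assume that $G$ is connected. Let $\Delta=\nu(G[S])-\frac12w(G[S])$. Paths and even cycles split into two matchings, so $\Delta\ge0$ unless $G$ is an odd cycle and $S=V$.

Let $G$ be an odd cycle. There are real numbers $y_v$ with $w(uv)=y_u+y_v$ for every edge. Put $m=\min_vy_v$. The perfect matching of $G-v$ has weight $\frac12w(G)-y_v$, so $\Delta\ge-m$ when $S=V$. We may therefore assume $m>0$.

Fix one nonempty block. Consider the event that all vertices outside it survive and some vertex inside it does not. This event is at least as likely as $S=V$. When it occurs, $k\ge1$ pairwise nonadjacent vertices are deleted and $k$ paths remain. Since $|V|$ is odd, one of these paths has an even number of vertices. If its ends are $a$ and $a'$, its perfect matching exceeds half its weight by $\frac12(y_a+y_{a'})\ge m$. So $\Delta\ge m$ on this event, and $\mathcal E[\Delta]\ge0$.

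For sharpness, take $K_{2,2}$ with unit weights, and let each side be a block that survives or fails as a whole. □
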